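# Is a Longer Exposure Always More Informative? Exact Dose Reduction under Poisson-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A Poisson count can be thinned into an exact shorter exposure, or split into two independent ones, without knowing its intensity. We ask whether this remains true when the count is read with Gaussian noise of known standard deviation $\sigma$. For testing one intensity against another, a long exposure is always at least as good as a short one. For general decision problems it is not: whatever the ratio of the exposure times, there is a single-pixel problem in which the long exposure is useless and the short one is useful. Exact dose reduction of a pixel at constant read noise is therefore impossible. For $\sigma\ge1$, in photon units, we determine the necessary increase of the read noise up to absolute constants $1<c_0<C_0$. No exact reduction exists if the output read noise is at most $c_0\sigma$, however few or many photons are removed. If it is at least $C_0\sigma$, one observation can be split into two independent, exactly Poisson-Gaussian observations which share all its photons. The constants are not optimized.

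## 1 Introduction

Many imaging devices return a Poisson photon count corrupted by additive Gaussian read noise [2, 19]. The resulting likelihood is an infinite series, which is often replaced by a simpler model such as the shifted Poisson one [4]. Chouzenoux, Jezierska, Pesquet and Talbot [5] worked with the exact neg-log-likelihood. They proved its Lipschitz differentiability, extended its convexity to Generalized-Gaussian noise, and observed that the shifted Poisson approximation restores images almost equally well. It is then natural to ask whether the exact model also shares the structural properties of this approximation. The most basic one is that a short exposure can be simulated from a long one. In Blackwell's terms [3], this means that the long exposure is more informative.

Such simulations are widely used. In tomography, low-dose scans are synthesized from high-dose ones by injecting noise, with a correction for the electronic component [21]. In self-supervised restoration, independent noisy copies of an image are produced from one acquisition. Exact constructions of such copies are known for Gaussian noise [17], and for Poisson noise and other convolution-closed or exponential families [11, 14, 16]. Their common principle is sufficiency [7]. For mixed Poisson-Gaussian noise, recent methods learn the recorruption [15], or infer the latent counts and obtain approximately independent pairs [9]. Lou, Bresler and Pananjady [12, 13] construct reductions between statistical models from signed kernels, mostly with guarantees in total variation. We know of no work deciding whether the Poisson-Gaussian family can be reduced or split exactly into itself.

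In this paper we answer this question. Let $\sigma$ and $\tau$ denote the read noise levels of the input and of the output. Our contributions are the following:

- a proof that, for any positive log-concave noise density, one exposure is at least as good for one-sided tests as any burst with the same total duration and the same noise per frame (Theorem 1);
- a proof that exact dose reduction of a pixel is nevertheless impossible for $\tau\le\sigma$, and for $\tau\le c_0\sigma$ when $\sigma\ge1$, where $c_0>1$ is absolute (Theorem 2);
- an exact splitting into two independent Poisson-Gaussian frames, valid at all intensities, when $\tau\ge C_0\max(\sigma,1)$, where $C_0$ is absolute (Theorem 3).

The last two are the main results. The first is a comparison in the sense of Lehmann [10], and its proof adapts an argument from differential privacy [1, 8]. The splitting combines Gaussian recorruption [17], formal inversion of the heat flow (see also [13]), saddle-point inversion [6] and a sinc-Gaussian interpolation kernel [18]. It exploits the fact that a function is not determined by its Gaussian averages at the integers, which is Stieltjes' indeterminacy of the log-normal moment problem [20].

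Section 2 sets up the model and proves Theorems 1 and 2. The splitting is constructed in Section 3. Section 4 derives consequences for imaging, and Section 5 concludes.

## 2 Degradation model

As in [5], an image $\overline x\in[0,+\infty)^N$ is observed through a nonnegative matrix $H$, with independent noise at each pixel. At a pixel of intensity $u=[H\overline x]_i$, the observation is

$$Y=Z+W,\qquad Z\sim\mathcal P(u),\quad W\sim\mathcal N(0,\sigma^2),$$

where $Z$ and $W$ are independent and $\sigma>0$ is known. Let $g_v$ be the centered Gaussian density with variance $v$. The density of $Y$ is

$$f_{u,\sigma}(y)=e^{-u}\sum_{n=0}^{\infty}\frac{u^n}{n!}\,g_{\sigma^2}(y-n).$$

We fix an arbitrary dynamic range $[0,u^+]$ with $u^+>0$.

**Definition 1.** Let $p\in(0,1)$ and $\sigma,\tau>0$. An *exact reduction* is a Markov kernel, independent of $u$, which maps $f_{u,\sigma}$ to $f_{pu,\tau}$ for every $u\in[0,u^+]$. An *exact splitting* maps it to $f_{pu,\tau}\otimes f_{(1-p)u,\tau}$.

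A splitting gives a reduction by discarding one output. We first show that no test between two intensities can reveal an obstruction when $\tau=\sigma$. The result covers the Generalized-Gaussian noises of [5] with exponent $\beta\ge1$.

**Theorem 1.** *Let $W,W_1,\dots,W_m$ have the same positive log-concave density $g$ on $\mathbb R$, and let $p_j>0$ with $\sum_jp_j\le1$. Set $Y=Z+W$ and $Y_j=Z_j+W_j$, where $Z\sim\mathcal P(u)$, $Z_j\sim\mathcal P(p_ju)$, and all counts and noises are independent. For every test $\varphi:\mathbb R^m\to[0,1]$ and every $u_0>0$, there is $\theta\in[-\infty,+\infty]$ such that*

$$\mathsf P_u(Y>\theta)-\mathsf E_u\varphi(Y_1,\dots,Y_m)$$

*is nonpositive for $u\le u_0$ and nonnegative for $u\ge u_0$.*

*Proof.* We may assume that $\varphi$ is neither a.e. $0$ nor a.e. $1$. Adding a frame which $\varphi$ ignores, we may also assume that $\sum_jp_j=1$. The burst is then obtained by assigning each of $\mathcal P(u)$ photons independently to frame $j$ with probability $p_j$. Let $\beta_n\in(0,1)$ be the mean of $\varphi$ given $n$ photons. With $\Gamma(c)=\mathsf P(W>c)$, define $\theta_n$ by $\beta_n=\Gamma(\theta_n-n)$.

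Since $g(w-1)/g(w)$ is nondecreasing, the Neyman-Pearson inequality gives, for every test $\phi$ on $\mathbb R$ and every $c\in\mathbb R$,

$$\mathsf E\phi(W+1)-\Gamma(c-1)\le\frac{g(c-1)}{g(c)}\big(\mathsf E\phi(W)-\Gamma(c)\big).$$

Condition on the frames of $n+1$ photons, and on all noises except that of the frame receiving the last photon. Apply the inequality with $c=\theta_n-n$ and average. This gives $\beta_{n+1}\le\Gamma(\theta_n-n-1)$, that is, $\theta_{n+1}\ge\theta_n$.

Choose $\theta$ so that the difference in the statement vanishes at $u_0$. This difference is $e^{-u}\sum_nd_nu^n/n!$, where $d_n=\Gamma(\theta-n)-\beta_n$ has the sign of $\theta_n-\theta$. There is thus $n_0$ such that $d_n\le0$ for $n<n_0$ and $d_n\ge0$ for $n\ge n_0$. The function $u^{-n_0}\sum_nd_nu^n/n!$ is nondecreasing on $(0,+\infty)$ and vanishes at $u_0$, which proves the claim. $\square$

For general decision problems the conclusion is different.

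**Theorem 2.** *For every $\sigma>0$ there is $\tau_0(\sigma)>\sigma$ with the following property. For every $p\in(0,1)$, $u^+>0$ and $\tau\in(0,\tau_0(\sigma)]$, there are finitely many $u_j\in[0,u^+]$, real numbers $a_j$, and $y_0\in\mathbb R$ such that*

$$(\forall y\in\mathbb R)\quad\sum_ja_jf_{u_j,\sigma}(y)\ge0,\qquad\text{but}\qquad\sum_ja_jf_{pu_j,\tau}(y_0)<0.\tag{1}$$

*In particular, no exact reduction exists. For $\sigma\ge1$ one can take $\tau_0(\sigma)=c_0\sigma$, where $c_0>1$ is an absolute constant.*

To interpret (1), draw the intensity uniformly among the $u_j$. Suppose that acting costs $a_j$ and abstaining costs nothing. No outcome of the long exposure makes acting profitable, whereas an interval of outcomes of the short exposure does.

The proof uses polynomial certificates. Set $v=\sigma^2$, $T=\tau^2$ and $\kappa=1/v-1/T$. For $\varepsilon>0$, define the entire function

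$$M(\zeta)=e^{\kappa\zeta^2/2}\sum_{j=0}^\infty\binom\zeta j\varepsilon^je^{(\zeta j-j^2/2)/T}.\tag{2}$$

Let $L$ be the linear form on polynomials given by $L(r^n)=M(n)$. It does not depend on $p$, and $L(1)=1$.

**Lemma 1.** *Suppose that, for some $\varepsilon>0$, a real polynomial $P$ is nonnegative on $(0,+\infty)$ and satisfies $L(P)<0$. Then (1) can be achieved for every $p\in(0,1)$ and $u^+>0$.*

*Proof.* Let $A_n(y)=g_v(y-n)$ and $B_n(y)=\sum_{j=0}^n\binom nj(1-p)^jp^{n-j}g_T(y-n+j)$. By Poisson thinning,

$$e^uf_{u,\sigma}=\sum_n\frac{u^n}{n!}A_n,\qquad e^uf_{pu,\tau}=\sum_n\frac{u^n}{n!}B_n.\tag{3}$$

Define $y_0$ by $\varepsilon=\frac{1-p}pe^{-y_0/T}$, and let $b=e^{-y_0/T}/p$. Write $P(r)=\sum_{n\le d}P_nr^n$. Set $c_n=P_nb^ne^{n^2/(2v)}$ for $n\le d$, and $c_n=0$ otherwise. Expanding the Gaussians gives

$$\sum_nc_nA_n(y)=g_v(y)P(be^{y/v})\ge0,\qquad\sum_nc_nB_n(y_0)=g_T(y_0)L(P)<0.\tag{4}$$

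For $0<\delta\le u^+/d$, consider the finite differences

$$D_k\phi=\delta^{-k}\sum_{j=0}^k(-1)^{k-j}\binom kj\phi(j\delta),\qquad k\le d.$$

The number $D_k(u^n/n!)$ is $0$ for $n<k$ and $1$ for $n=k$. For $n>k$ its modulus is at most $2^kd^{k+1}\delta\,(u^+)^{n-k-1}/n!$. Hence, for some $\gamma$ independent of $n$ and $\delta$, the functional

$$\Pi\phi=\sum_{k\le d}c_kD_k\phi+\gamma\delta\,\phi(u^+)$$

satisfies $c_n\le\Pi(u^n/n!)\le c_n+2\gamma\delta(u^+)^n/n!$ for all $n$. It is a finite combination of evaluations in $[0,u^+]$. Applying it to (3) and using (4) gives (1) for small $\delta$. $\square$

We shall twice use the following consequence of $|e^\delta-1|\le e^{|\delta|}-1$. If $t\in\mathbb R$, $\delta\in\mathbb C$ and $|\delta|\le t^2/20$, then

$$2e^{-t^2/2}-e^{-9t^2/20}\le\operatorname{Re}e^{-t^2/2+\delta}\le\big|e^{-t^2/2+\delta}\big|\le e^{-9t^2/20}.\tag{5}$$

The integral of the left-hand side over $\mathbb R$ exceeds $0.9\sqrt{2\pi}$.

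*Proof of Theorem 2.* Markov kernels preserve nonnegative measures, so (1) excludes an exact reduction. Gaussian convolution also preserves them, so (1) for one value of $\tau$ implies (1) for all smaller values. It therefore suffices to study the set $\Omega$ of pairs $(\sigma,\tau)$ satisfying the hypothesis of Lemma 1. This set is open, because $L(P)$ is continuous in $(\sigma,\tau)$ for fixed $P$ and $\varepsilon$.

*Step 1: $\Omega$ contains the diagonal.* Let $\tau=\sigma$ and $q=e^{1/T}>1$. For a fixed polynomial $P$, (2) gives

$$L(P)=P(1)+\varepsilon\sqrt q\,P'(q)+O(\varepsilon^2).$$

Take $P(r)=(r-1)^2\big(r-\frac{3q-1}2\big)^2$. Then $P(1)=0$ and $P'(q)=-(q-1)^3/2$, so $L(P)<0$ for small $\varepsilon$.

Openness now yields $\tau_0(\sigma)>\sigma$. By compactness, for every $\sigma_1\ge1$ there is $c>1$ such that $(\sigma,c\sigma)\in\Omega$ for all $\sigma\in[1,\sigma_1]$. It remains to treat large $\sigma$.

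*Step 2: $M$ is large at an imaginary point.* Let $T=(1+\varepsilon/5)v$, so that $\kappa=\varepsilon/(5T)$. We fix $\varepsilon$ as a sufficiently small absolute constant and let $T\to\infty$. Since $|\binom\zeta j|\le\binom{|\zeta|+j-1}j$,

$$|M(\zeta)|\le e^{1000\varepsilon T}(1-\varepsilon e^{100})^{-100T}\le e^T\qquad(|\zeta|\le100T).\tag{6}$$

Let $\omega=3\pi/2$ and $z=i\omega T$. Writing $e^{-j^2/(2T)}$ as a Gaussian Fourier integral, we obtain

$$M(z)=e^{-\varepsilon\omega^2T/10}\sqrt{\frac T{2\pi}}\int_{\mathbb R}e^{T\chi(\theta)}d\theta,\qquad\chi(\theta)=-\frac{\theta^2}2+i\omega\log(1-i\varepsilon e^{i\theta}).$$

Uniformly for $|\operatorname{Im}\theta|\le1$,

$$\chi(\theta)=-\theta^2/2+\omega\varepsilon e^{i\theta}+O(\varepsilon^2),\qquad\chi'(\theta)=-\theta+O(\varepsilon),\qquad\chi''(\theta)=-1+O(\varepsilon).$$

By Rouché's theorem, $\chi'$ has a zero $\theta_*=O(\varepsilon)$, and $\chi(\theta_*)=\omega\varepsilon+O(\varepsilon^2)$. Move the line of integration to $\theta_*+\mathbb R$ and apply (5). Since $\omega-\omega^2/10>2$, we get

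$$|M(z)|\ge0.9\,e^{\varepsilon T}.\tag{7}$$

*Step 3: the certificate.* Although $|r^z|=1$ for $r>0$, we show that $L$ is large on a polynomial approximation of $r^z$. Choose an even integer $d\in[5T,6T]$ and set

$$Q(r)=\sum_{k<d}\binom zk(r-1)^k.$$

From $\sum_k|\binom zk|2^{-k}\le2^{|z|}$ we have $|\binom zk|\le2^{5T+k}$. If $|r-1|\le1/4$, bound the tail of the binomial series of $r^z$. Otherwise, bound $Q$ term by term. In both cases,

$$|Q(r)|\le1+2^{5T+1}4^d(r-1)^d\qquad(r>0).\tag{8}$$

Now $L((r-1)^k)$ is the $k$-th forward difference of $M$ at $0$. Thus $L(Q)$ is the value at $z$ of the Newton interpolant of $M$ at $0,\dots,d-1$. Integrating over $|\zeta|=100T$ and using (6),

$$|M(z)-L(Q)|=\left|\frac1{2\pi i}\oint\frac{M(\zeta)}{\zeta-z}\prod_{k<d}\frac{z-k}{\zeta-k}\,d\zeta\right|\le2e^T\Big(\frac{11}{94}\Big)^d,$$

$$|L((r-1)^d)|=\left|\frac{d!}{2\pi i}\oint\frac{M(\zeta)\,d\zeta}{\zeta(\zeta-1)\cdots(\zeta-d)}\right|\le e^T\Big(\frac6{94}\Big)^d.$$

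The first bound tends to $0$. The second, multiplied by $2^{5T+1}4^d$, is at most $2e^T(48/94)^{5T}$, which also tends to $0$. Choose $\vartheta$ with $e^{i\vartheta}L(Q)=|L(Q)|$. By (8), the real polynomial

$$P(r)=1+2^{5T+1}4^d(r-1)^d-\operatorname{Re}\big(e^{i\vartheta}Q(r)\big)$$

is nonnegative on $(0,+\infty)$. By (7), $L(P)=1-|M(z)|+o(1)<0$ for large $T$. Hence $(\sigma,\sqrt{1+\varepsilon/5}\,\sigma)\in\Omega$ for all large $\sigma$. Together with Step 1, this proves the theorem. $\square$

## 3 Proposed splitting method

### 3.1 Algorithm and main result

Let $S_n$ be a sum of $n$ independent signs, each equal to $+1$ with probability $p$. Let $h_n$ be the density of $S_n$ plus an independent $\mathcal N(0,T)$ variable. The central step is to simulate $h_n$ from a noisy observation of the integer $n$.

**Proposition 1.** *There is an absolute constant $C_1\ge1$ such that, for all $p\in(0,1)$, $v\ge1$ and $T\ge C_1v$, some Markov kernel $K$ maps $\mathcal N(n,v)$ to $h_n$ for every integer $n\ge0$.*

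---

**Algorithm 1** Exact splitting of an observation $y$.

1. If $\sigma<1$, add $\mathcal N(0,1-\sigma^2)$ noise to $y$ and replace $\sigma$ by $1$.
2. Draw independently $\omega_1\sim\mathcal N(0,\sigma^2)$ and $\omega_2\sim\mathcal N(0,2\tau^2-2\sigma^2)$.
3. Set $S=y+\omega_1+\omega_2$.
4. Draw $D\sim K(y-\omega_1,\cdot)$, with parameters $v=2\sigma^2$ and $T=2\tau^2$.
5. Return $(S+D)/2$ and $(S-D)/2$.

---

**Theorem 3.** *Let $C_0=\sqrt{C_1}$. If $p\in(0,1)$ and $\tau\ge C_0\max(\sigma,1)$, then Algorithm 1 maps $f_{u,\sigma}$ to $f_{pu,\tau}\otimes f_{(1-p)u,\tau}$ for every $u\ge0$.*

*Proof.* The variables $W+\omega_1$ and $W-\omega_1$ are independent with law $\mathcal N(0,2\sigma^2)$. Given $Z=n$, it follows that $S\sim\mathcal N(n,2\tau^2)$ and $D\sim h_n$ are independent.

Let $Z_1$ be binomial with parameters $(n,p)$, let $Z_2=n-Z_1$, and let $Y_j=Z_j+W_j$ with independent $\mathcal N(0,\tau^2)$ noises. Then $(Y_1+Y_2,Y_1-Y_2)$ has the same law as $(S,D)$. Averaging over $n\sim\mathcal P(u)$ makes $Z_1$ and $Z_2$ independent Poisson variables with means $pu$ and $(1-p)u$. $\square$

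The rest of this section proves Proposition 1. We first build a Markov kernel whose error is of relative size $e^{-cT}$, even in the tails. We then cancel this error by a correction which amplifies it by at most $e^{Cv}$.

From now on, $x$ denotes the scalar input of the kernel. The letters $c,C$ denote positive absolute constants which may change from line to line. They do not depend on $C_1$, which is taken sufficiently large.

### 3.2 An approximate kernel

Let $\alpha=1/100$, $\mathbb S=\{t\in\mathbb C:|\operatorname{Im}t|\le\alpha\}$ and $b=\frac12\log\frac{1-p}p$. For $a\in(0,1]$, set

$$\ell_a(t)=a^{-1}\log\cosh(a(t-b)),\qquad\ell=\ell_1,\qquad\lambda(t)=\ell(t)-\ell(0).$$

Then $e^{\lambda(t)}=pe^t+(1-p)e^{-t}$. The following elementary bounds are uniform in $p$:

$$\begin{aligned}&\text{on }\mathbb S:&&|\ell_a'|\le1,\quad|\ell_a''|\le2a,\quad|\ell'''|\le2|\ell''|,\quad|(\ell^2)''|\le C;\\&\text{on }\mathbb R:&&\ell\ge0,\quad0<\ell''\le1,\quad\ell\ell''\le1,\quad|\ell_a-\ell|\le1/a.\end{aligned}\tag{9}$$

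Define

$$\Lambda_n(t)=n\lambda(t)+\frac{Tt^2}2,\qquad\Psi_x(t)=x\lambda(t)-\frac{v\lambda(t)^2}2+\frac{Tt^2}2.$$

The moment generating function of $h_n$ is $e^{\Lambda_n}$. Completing the square shows that, on $\mathbb S$,

$$g_v(x-n)e^{\Psi_x(t)}=g_v(x-n-v\lambda(t))e^{\Lambda_n(t)},\qquad\int g_v(x-n)e^{\Psi_x(t)}dx=e^{\Lambda_n(t)}.\tag{10}$$

We would thus like $K(x,\cdot)$ to have generating function $e^{\Psi_x}$. However, $\Psi_x$ is not even convex for very negative $x$, and we modify it there. Let $\xi=x+v\ell(0)$. Set $a=1$ if $\xi\ge-\alpha T$, and $a=\alpha T/|\xi|$ otherwise. Define

$$\rho_x(t)=\xi\big(\ell_a(t)-\ell_a(0)-\lambda(t)\big),\qquad\widetilde\Psi_x=\Psi_x+\rho_x.$$

Then $\widetilde\Psi_x(0)=0$ and $\widetilde\Psi_x''=T+\xi\ell_a''-v(\ell^2)''/2$. For $\xi<0$ we have $|\xi\ell_a''|\le2\alpha T$. With $V_x(s)=T+\max(\xi,0)\ell''(s)$, it follows from (9) that, for real $s$ and $|\theta|\le\alpha$,

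$$|\widetilde\Psi_x''(s+i\theta)-V_x(s)|\le2\alpha T+Cv+(e^{2\alpha}-1)V_x(s)\le V_x(s)/10.\tag{11}$$

Let $\phi$ be holomorphic near $\mathbb S$ and real on $\mathbb R$, with $\phi(0)=0$. For real $y$ and $s$, introduce the truncated inversion integrals

$$F[\phi](y,s)=\frac1{2\pi i}\int_{s-i\alpha}^{s+i\alpha}e^{\phi(t)-ty}\frac{dt}t,$$

$$I[\phi](y,s)=-\partial_yF[\phi](y,s)=\frac1{2\pi}\int_{-\alpha}^\alpha e^{\phi(s+i\theta)-(s+i\theta)y}d\theta.$$

The path defining $F$ lies in $\mathbb S\setminus(-\infty,0]$. Both functions are real and smooth. For $s>0$, $F$ is the integral along the vertical segment. For $s<0$, it is this integral plus the residue $1$.

Let $s_x=s_x(y)$ be the unique real solution of $\widetilde\Psi_x'(s)=y$, and set

$$G_x(y)=F[\widetilde\Psi_x](y,s_x(y)),\qquad k_x=-G_x',\qquad w_x(y,s)=V_x(s)^{-1/2}e^{\widetilde\Psi_x(s)-sy}.$$

**Lemma 2.** *The function $k_x$ is a probability density with tail function $G_x$, and*

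$$c\,w_x(y,s_x)\le k_x(y)\le C\,w_x(y,s_x).$$

*Moreover, $k_x\le C$, and $k_x(y)\to0$ as $|y|\to\infty$.*

*Proof.* By (11),

$$\widetilde\Psi_x(s+i\theta)=\widetilde\Psi_x(s)+i\theta\widetilde\Psi_x'(s)-V_x(s)\theta^2/2+\delta,\qquad|\delta|\le V_x(s)\theta^2/20.\tag{12}$$

The derivatives of $F$ and $I$ in $s$ involve only the endpoints $s\pm i\alpha$. Since $V_x\ge T$, (12) gives

$$|\partial_sF[\widetilde\Psi_x]|+|\partial_sI[\widetilde\Psi_x]|\le Ce^{\widetilde\Psi_x(s)-sy-cV_x(s)}\le Ce^{-cT}w_x(y,s).\tag{13}$$

At $s=s_x$, the linear term in (12) cancels with $-i\theta y$. Applying (5) with $t=\theta\sqrt{V_x(s_x)}$ shows that $I[\widetilde\Psi_x](y,s_x)$ lies between two positive constant multiples of $w_x(y,s_x)$. As $0<s_x'\le2/T$, the chain rule and (13) give

$$|k_x(y)-I[\widetilde\Psi_x](y,s_x)|\le Ce^{-cT}w_x(y,s_x).\tag{14}$$

This proves the two-sided bound.

The point $s_x$ minimizes $\widetilde\Psi_x(s)-sy$. Comparison with $s=0$ and $s=\pm1$ shows that the minimum is nonpositive and tends to $-\infty$ as $|y|\to\infty$. This gives the last assertion. Finally, $s_x\to\pm\infty$ as $y\to\pm\infty$, and the integral along the vertical segment is $O(1/|s_x|)$. Hence $G_x(-\infty)=1$ and $G_x(+\infty)=0$. $\square$

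### 3.3 Error bounds

For an integer $n\ge0$, let $r_n=r_n(y)$ be the real solution of $\Lambda_n'(r)=y$. Set

$$\mu_n=\lambda(r_n),\qquad U_n=T+n\ell''(r_n),\qquad m_n(y)=U_n^{-1/2}e^{\Lambda_n(r_n)-r_ny},$$

$$\Delta_n=x-n-v\mu_n,\qquad\overline w_n=U_n^{-1/2}e^{\Psi_x(r_n)-r_ny}=m_n(y)\,e^{\mu_n(x-n)-v\mu_n^2/2}.$$

We write $\mathcal B_n$ for any factor of the form $C\exp(C\Delta_n^2/T)$.

**Lemma 3.** *We have $|s_x-r_n|\le4|\Delta_n|/T$. For every $s$ between $r_n$ and $s_x$,*

$$\overline w_n/\mathcal B_n\le w_x(y,s)\le\mathcal B_n\overline w_n.$$

*In particular, $\overline w_n\le\mathcal B_nk_x(y)$.*

*Proof.* Since $\Delta_n=\xi-n-v\ell(r_n)\le\xi-n$,

$$\rho_x\not\equiv0\quad\Longrightarrow\quad|\Delta_n|\ge|\xi|+n\ge\alpha T+n.\tag{15}$$

In this case, (9) gives $|\rho_x'|\le2|\xi|$ on $\mathbb S$ and $|\rho_x|\le2\xi^2/(\alpha T)$ on $\mathbb R$. Thus, in all cases,

$$|\rho_x'|\le2|\Delta_n|,\qquad|\rho_x|\le C\Delta_n^2/T\qquad\text{on }\mathbb S.\tag{16}$$

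Consequently, $\widetilde\Psi_x'(r_n)-y=\lambda'(r_n)\Delta_n+\rho_x'(r_n)$ has modulus at most $3|\Delta_n|$. As $\widetilde\Psi_x''\ge0.9T$ on $\mathbb R$, the first claim follows. The function $\widetilde\Psi_x(s)-sy$ therefore varies by at most $12\Delta_n^2/T$ between $r_n$ and $s_x$. Together with (16), this compares the exponential factors of $w_x$ and $\overline w_n$.

For the prefactors, (9) gives $|\log(V_x(s)/V_x(r_n))|\le2|s-r_n|$ and

$$|V_x(r_n)-U_n|\le|\xi-n|\,\ell''(r_n)\le|\Delta_n|+v.$$

Both $V_x(r_n)$ and $U_n$ are at least $T$, so they differ by a factor of at most $2+|\Delta_n|/T$. We conclude using $|\Delta_n|/T\le1+\Delta_n^2/T$ and Lemma 2. $\square$

Let $\overline h_n(y)=\int_y^\infty h_n$. The error of the approximate kernel is

$$E_n(y)=\overline h_n(y)-\int G_x(y)g_v(x-n)\,dx.$$

Since $k_x$ is continuous and uniformly bounded, $E_n$ is continuously differentiable, with $E_n'=\int k_xg_v(x-n)\,dx-h_n$.

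**Lemma 4.** *For all $n$ and $y$, $|E_n(y)|+|E_n'(y)|\le Ce^{-cT}m_n(y)$.*

*Proof.* We first show that

$$|G_x(y)-F[\Psi_x](y,r_n)|+|k_x(y)-I[\Psi_x](y,r_n)|\le e^{-cT}\mathcal B_n\overline w_n.\tag{17}$$

With $\widetilde\Psi_x$ in place of $\Psi_x$, this follows by integrating (13) from $r_n$ to $s_x$ and using (14) and Lemma 3.

Suppose that $\rho_x\not\equiv0$. Replacing $\widetilde\Psi_x$ by $\Psi_x$ changes $I$ and $F$ by integrals of

$$e^{\widetilde\Psi_x(t)-ty}\,\big(e^{-\rho_x(t)}-1\big)\,t^{-j},\qquad j=0,1.$$

There is no pole because $\rho_x(0)=0$, so we may integrate along the vertical segment through $r_n$. By (12), (16) and $|\rho_x(t)|\le2|\Delta_n||t|$, these integrals are at most $(1+|\Delta_n|)U_n^{1/2}\mathcal B_n\overline w_n$ in modulus. By (15),

$$T\le U_n\le|\Delta_n|/\alpha\le\Delta_n^2/(\alpha^2T).$$

The factor $e^T(1+|\Delta_n|)U_n^{1/2}$ can thus be absorbed in $\mathcal B_n$, and (17) follows.

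Now integrate (17) against $g_v(x-n)\,dx$. By (10), $\overline w_ng_v(x-n)=m_ng_v(\Delta_n)$. Also, $\int\mathcal B_ng_v(\Delta_n)\,dx\le C$ because $T\ge C_1v$. As $r_n$ does not depend on $x$, (10) and Fubini's theorem yield

$$|E_n|+|E_n'|\le|\overline h_n-F[\Lambda_n](y,r_n)|+|h_n-I[\Lambda_n](y,r_n)|+Ce^{-cT}m_n.$$

By Laplace inversion, the two remaining differences are integrals over the half-lines $t=r_n+i\theta$, $|\theta|\ge\alpha$, on which $1/|t|\le1/\alpha$. The generating function of $h_n$ is entire. Its modulus on these half-lines, divided by $e^{\Lambda_n(r_n)}$, equals

$$e^{-T\theta^2/2}\big(1-\ell''(r_n)\sin^2\theta\big)^{n/2}\le\exp\Big(-\frac{\alpha^2T}4-\frac{\theta^2}8-\frac{U_n\sin^2\theta}8\Big).$$

Integrating over each period of $\sin^2\theta$ and summing gives at most $Ce^{-cT}U_n^{-1/2}$. Both differences are therefore at most $Ce^{-cT}m_n$. $\square$

### 3.4 Exact correction

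We correct the tail function rather than the density, so that the total mass is preserved.

*Proof of Proposition 1.* Let

$$\psi(z)=\frac{\sqrt2}{2\pi}\,e^{-z^2/(2v)}\int_{-\pi}^\pi e^{v\theta^2}\cos(2\theta z)\,d\theta.$$

A Gaussian integration gives, for every $j\in\mathbb Z$,

$$\int\psi(z)g_v(z-j)\,dz=\frac{e^{-j^2/(4v)}}{2\pi}\int_{-\pi}^\pi\cos(j\theta)\,d\theta=\delta_{j0}.$$

Since $v\ge1$, we also have

$$|\psi(z)|+|z\psi(z)|+v|\psi'(z)|\le Ce^{11v}e^{-z^2/(4v)}.\tag{18}$$

Set $\psi_n(x,y)=e^{\mu_n(x-n)-v\mu_n^2/2}\psi(\Delta_n)$. For each fixed $y$, the substitution $z=\Delta_n$ yields

$$\int\psi_n(x,y)g_v(x-j)\,dx=e^{\mu_n(j-n)}\delta_{nj}=\delta_{nj}.\tag{19}$$

Moreover, $|\mu_n'(y)|\le1/T$ and

$$\partial_y\psi_n=\mu_n'\,e^{\mu_n(x-n)-v\mu_n^2/2}\big(\Delta_n\psi(\Delta_n)-v\psi'(\Delta_n)\big).$$

Define $R(x,y)=\sum_{n\ge0}E_n(y)\psi_n(x,y)$. By Lemma 4, (18) and Lemma 3,

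$$\begin{aligned}|E_n\psi_n|+|\partial_y(E_n\psi_n)|&\le Ce^{11v-cT}\,\overline w_n\,e^{-\Delta_n^2/(4v)}\\&\le Ce^{11v-cT}k_x(y)\,e^{-\Delta_n^2/(8v)}.\end{aligned}$$

From $|\Lambda_{n+1}'(r_n)-y|=|\lambda'(r_n)|\le1$ we get $|r_{n+1}-r_n|\le1/T$. Hence

$$\Delta_n-\Delta_{n+1}\ge1-v/T\ge1/2.$$

The series for $R$ and $\partial_yR$ thus converge locally uniformly, and $\sum_ne^{-\Delta_n^2/(8v)}\le C\sqrt v$. For a sufficiently large absolute $C_1$,

$$\sum_{n\ge0}\big(|E_n\psi_n|+|\partial_y(E_n\psi_n)|\big)\le C\sqrt v\,e^{11v-cT}k_x(y)\le\tfrac12k_x(y).\tag{20}$$

Set

$$K(x,y)=k_x(y)-\partial_yR(x,y).$$

This function is jointly measurable, and $K\ge k_x/2>0$. By (20) and Lemma 2, $R(x,y)\to0$ as $|y|\to\infty$. So $K(x,\cdot)$ is a probability density with tail function $G_x+R(x,\cdot)$.

Finally, (20) and $k_x\le C$ allow termwise integration in $x$. By (19), for every integer $n\ge0$,

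$$\int\big(G_x(y)+R(x,y)\big)g_v(x-n)\,dx=\int G_x(y)g_v(x-n)\,dx+E_n(y)=\overline h_n(y).$$

Thus $K$ maps $\mathcal N(n,v)$ to $h_n$. $\square$

## 4 Consequences

### 4.1 Comparison with the shifted Poisson model

Let $\tau_{\rm red}(p,\sigma)$ and $\tau_{\rm split}(p,\sigma)$ be the infima of the output noise levels at which an exact reduction, respectively an exact splitting, exists. Theorems 2 and 3 give the following.

**Corollary 1.** *For every $p\in(0,1)$, $u^+>0$ and $\sigma\ge1$,*

$$\sigma<c_0\sigma\le\tau_{\rm red}(p,\sigma)\le\tau_{\rm split}(p,\sigma)\le C_0\sigma.$$

Doing nothing achieves $p=1$ with $\tau=\sigma$, so the cost of dose reduction does not vanish as $p\to1$. Nor does it vanish as $p\to0$: an arbitrarily longer exposure on a slightly quieter sensor still fails to dominate the short one.

The shifted Poisson approximation predicts otherwise. It assumes $Y+\sigma^2\sim\mathcal P(u+\sigma^2)$, and binomial thinning then gives $\mathcal P(pu+p\sigma^2)$. This is a reduction with $\tau=\sqrt p\,\sigma<\sigma$. The two models, which give almost the same restorations in [5], thus order exposures differently.

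### 4.2 Independent pairs of images

Let $\tau\ge C_0\max(\sigma,1)$, and apply Algorithm 1 independently at each pixel. For any $H$ and $\overline x$, this produces two independent images which follow exactly the model of [5], with operators $pH$ and $(1-p)H$ and read noise $\tau$. Neither $H$ nor $\overline x$ is used. One image can be restored with the exact convex criterion of [5], while the other serves for validation with its own exact likelihood. Unlike in data thinning [16], the outputs do not add up to the input. Iterating the algorithm gives $2^k$ independent frames with read noise $C_0^k\max(\sigma,1)$.

When $H$ is the identity and $\overline x$ ranges over $[0,u^+]^N$, Theorem 2 also excludes procedures acting jointly on all pixels. Indeed, one observed pixel can be completed with simulated dark pixels. We make no such claim for a general $H$.

## 5 Conclusion

Under the exact Poisson-Gaussian model, a longer exposure of a pixel is at least as good for every one-sided test, but not for every decision problem. For $\sigma\ge1$, exact dose reduction requires multiplying the read noise by a factor bounded away from one. A bounded factor suffices, even for splitting into two independent frames.

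These results are theoretical. Our proofs give a constant $c_0$ very close to $1$ and a large constant $C_0$, and the advantage of the short exposure in (1) may be very small. The sharp constants remain open. So does the order of the threshold as $\sigma\to0$, where we only know that $\sigma<\tau_{\rm red}\le\tau_{\rm split}\le C_0$.
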